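# Approximating Sign-constrained Stochastic Linear-quadratic Control Problems by Affine Constraints: Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well $p$ affine expectation constraints can replace the pointwise constraint $u\ge0$ in a stochastic linear-quadratic control problem with an $n$-dimensional state, bounded random coefficients and a uniformly convex cost. The error is the squared distance between the optimal controls, averaged over initial states in the unit cube. If the cost has condition number at most $\kappa$, an error $O(p^{-(2+\kappa^{-1/2}/8)/n})$ is always attainable. For every $n$ and every $\kappa\ge2$, an example is constructed in which no affine constraints give an error of smaller order than $p^{-(2+70\kappa^{-1/2})/n}$. If the control does not enter the diffusion term, an error $O(p^{-s/n})$ is attainable for every $s<3$, whatever $\kappa$ is, and the number $3$ cannot be increased in general.

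**Keywords:** Stochastic control; Affine constraint; Sign constraint; Convergence rate; Lower bound.

## 1 Introduction

Pointwise constraints, such as the prohibition of short selling, destroy the linear structure of stochastic linear-quadratic control problems (SLQ problems for short). Riccati-type solutions are available mainly for a scalar state [10, 18]. Finitely many affine constraints in expectation are much easier to handle. Gou, Huang, Long and Kang [8] solve SLQ problems with such constraints by one Riccati equation, some linear backward equations and a finite-dimensional dual problem. Their motivation is that other admissible control sets can be approximated by finitely many affine constraints with random coefficients. They illustrate this with quadratic and variance constraints, but give no error estimate.

The natural benchmark comes from Lipschitz dependence of the solution on the initial state $\xi\in\mathbb R^n$. Supporting half-spaces placed over a grid of $p$ initial states give a squared error $O(p^{-2/n})$, in the spirit of Dudley's approximation of convex bodies [6]. Lipschitz dependence corresponds to the known $C^{1,1}$ regularity of value functions [5], and it also underlies approximation rates for parametric variational inequalities [15]. On the other hand, well-designed linear systems can be exponentially more efficient than supporting half-spaces [2], so a lower bound should cover all systems of affine constraints. We know of no earlier result that improves the benchmark for general sign-constrained SLQ problems, or that gives such a lower bound for them.

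Our aim is to determine what affine constraints can achieve for the sign constraint $u\ge0$. We assume bounded coefficients and a uniformly convex cost with condition number at most $\kappa$. Let $e_p$ be the least squared error in the optimal control, averaged over $\xi\in[0,1]^n$, that $p$ affine constraints can achieve. The paper makes two contributions.

1. We prove that $e_p=O(p^{-(2+\kappa^{-1/2}/8)/n})$ for every such problem. If the diffusion term does not contain the control, then $e_p=O(p^{-s/n})$ for all $s<3$. Both bounds come from new estimates showing that the optimal control has more than one derivative in $\xi$, in the mean square sense.
2. We prove corresponding lower bounds, valid for arbitrary affine constraints. For $\kappa\ge2$, the worst-case exponent is $(2+\Theta(\kappa^{-1/2}))/n$ in general, and $3/n$ without control in the diffusion. The examples have nonnegative weights and a bounded feedback gain, as required in [8].

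Several tools come from elsewhere. Using sampled multipliers as constraints is the idea of reduced basis methods for variational inequalities [9]. Section 3 uses a hole-filling iteration [17] and an identity related to those of [12]. Section 4 uses decoupling fields [11] and a variant of the truncation theorem of Bourdaud, Meyer and Oswald [3, 13]. The exponent in Example 5.1 reflects the known widths of ReLU ridge functions [16]. Example 5.2, the main construction, is a zigzag martingale [1, 4] and is akin to the staircase laminates of [7].

Section 2 formulates the problems. Section 3 derives the general rate by duality, and Section 4 gives a sufficient condition for the faster rate. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Problem Formulation

Let $W$ be a one-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Let $\mathcal U=\mathcal L^2_{\mathcal F}([0,T],\mathbb R^m)$, with norm $\|\cdot\|$, and let $Q=[0,1]^n$. The letter $c$ denotes positive constants that may depend on the problem and the exponent under discussion, but never on $p$.

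Consider the state equation
$$dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X_0=\xi\in\mathbb R^n,$$
and the cost functional
$$J(\xi,u)=\mathbb E\Big[\int_0^T\big(\langle EX,X\rangle+2\langle X,Fu\rangle+\langle Iu,u\rangle+2\langle G,X\rangle+2\langle K,u\rangle\big)dt+\langle MX_T+2N,X_T\rangle\Big].$$
All coefficients are bounded. The terminal coefficients $M,N$ are $\mathcal F_T$-measurable, the others are progressively measurable, and $E,I,M$ are symmetric. We can write
$$J(\xi,u)=\langle Hu,u\rangle+2\langle H_0(\xi),u\rangle+J(\xi,0),$$
where $H$ is bounded and self-adjoint on $\mathcal U$, and $H_0:\mathbb R^n\to\mathcal U$ is affine. The following assumption is in force throughout.

**Assumption 2.1.** There are $\nu>0$ and $\kappa\ge1$ such that $\nu\|u\|^2\le\langle Hu,u\rangle\le\kappa\nu\|u\|^2$ for all $u\in\mathcal U$.

**Problem 2.1.** Minimize $J(\xi,u)$ over all $u\in\mathcal U$ whose components are nonnegative $dt\otimes d\mathbb P$-a.e.

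Its unique solution is denoted by $\widehat u(\xi)$ and its value by $V(\xi)$. The approximating problems are those of [8].

**Problem 2.2.** Minimize $J(\xi,u)$ over all $u\in\mathcal U$ satisfying a system $\mathcal A$ of constraints
$$\mathbb E\Big[\int_0^T\big(\langle X,\alpha_i\rangle+\langle u,\beta_i\rangle\big)dt+\langle X_T,\gamma_i\rangle\Big]\le a_i\quad(\text{or }=a_i),$$
whose coefficients are square integrable and do not depend on $\xi$.

When this problem is feasible, its solution is denoted by $u_{\mathcal A}(\xi)$ and its value by $V_{\mathcal A}(\xi)$.

**Definition 2.1.** The approximation error is
$$e_p=\inf_{\mathcal A}\int_Q\|u_{\mathcal A}(\xi)-\widehat u(\xi)\|^2d\xi,$$
where $\mathcal A$ ranges over systems of at most $p$ constraints that are feasible for every $\xi\in Q$.

### 2.2 Optimality Conditions

By the Itô formula,
$$Hu+H_0(\xi)=Iu+F^\top X+K+B^\top Y+D^\top Z,\tag{1}$$
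where $(Y,Z)$ solves the adjoint equation
$$dY=-(A^\top Y+C^\top Z+EX+Fu+G)\,dt+Z\,dW,\qquad Y_T=MX_T+N.$$
Put $\mu(\xi)=H\widehat u(\xi)+H_0(\xi)$. The solution of Problem 2.1 is characterized by
$$\widehat u_k\ge0,\qquad\mu_k\ge0,\qquad\widehat u_k\mu_k=0\qquad\text{a.e.},\quad k=1,\dots,m.\tag{2}$$
It follows that, pointwise a.e.,
$$\langle\mu(\xi)-\mu(\xi'),\widehat u(\xi)-\widehat u(\xi')\rangle_{\mathbb R^m}\le0.\tag{3}$$
Hence $\nu\|\widehat u(\xi)-\widehat u(\xi')\|\le\|H_0(\xi)-H_0(\xi')\|$. The maps $\widehat u,\mu:\mathbb R^n\to\mathcal U$ are therefore Lipschitz, and they are differentiable a.e. by Rademacher's theorem for Hilbert-valued maps.

**Lemma 2.1.** If $\mathcal A$ has at most $p$ constraints, then all the controls $u_{\mathcal A}(\xi)$ lie in one subspace of $\mathcal U$ of dimension at most $p+n+1$.

*Proof.* As in [8], the left side of the $i$th constraint equals $\langle\widetilde\rho_i,u\rangle$ plus a linear function of $\xi$, for some fixed $\widetilde\rho_i\in\mathcal U$. Perturbations orthogonal to all $\widetilde\rho_i$ preserve feasibility. Thus $Hu_{\mathcal A}(\xi)+H_0(\xi)\in\operatorname{span}\{\widetilde\rho_i\}$, and it remains to apply $H^{-1}$. ∎

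## 3 Dual Bound and the General Rate

In this section we bound $e_p$ in terms of the second differences
$$\Delta_zf(\xi)=f(\xi+z)-2f(\xi)+f(\xi-z),$$
and then estimate these differences. We say that condition $(R_s)$ holds if, for every cube $O\subset\mathbb R^n$,
$$\int_O\|\Delta_z\widehat u(\xi)\|^2d\xi\le c_O|z|^s\qquad(|z|\le1).$$
Since $H_0$ is affine, we have $\Delta_z\mu=H\Delta_z\widehat u$.

Consider a point of $[0,T]\times\Omega$ at which $\mu_k(\xi+z)\widehat u_k(\xi)>0$. By (2), $\mu_k(\xi)=\widehat u_k(\xi+z)=0$ there. Hence $\Delta_z\mu_k(\xi)\ge\mu_k(\xi+z)$ and $\Delta_z\widehat u_k(\xi+z)\ge\widehat u_k(\xi)$. The Cauchy–Schwarz inequality gives
$$0\le\langle\mu(\xi+z),\widehat u(\xi)\rangle\le\|\Delta_z\mu(\xi)\|\,\|\Delta_z\widehat u(\xi+z)\|.\tag{4}$$

**Proposition 3.1.** Suppose that $(R_s)$ holds for some $s>2$. Then for each $p\ge1$ there is a system $\mathcal A$ of at most $p$ constraints $\langle\beta_i,u\rangle\ge0$, with bounded, nonnegative and linearly independent $\beta_i$, such that
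$$\nu e_p\le\int_Q(V-V_{\mathcal A})\,d\xi\le c\,p^{-s/n}.$$

*Proof.* For any nonnegative $\beta_i$, the control $\widehat u$ satisfies $\mathcal A$. By uniform convexity,
$$\nu\|u_{\mathcal A}-\widehat u\|^2\le V-V_{\mathcal A}.\tag{5}$$
Let $\bar\beta$ be a nonnegative combination of the $\beta_i$. If $u=\widehat u+w$ satisfies $\mathcal A$, then
$$J(\xi,u)\ge J(\xi,u)-2\langle\bar\beta,u\rangle=V+\langle Hw,w\rangle+2\langle\mu-\bar\beta,w\rangle-2\langle\bar\beta,\widehat u\rangle.$$
Minimizing over $w$, we obtain
$$V(\xi)-V_{\mathcal A}(\xi)\le\nu^{-1}\|\bar\beta-\mu(\xi)\|^2+2\langle\bar\beta,\widehat u(\xi)\rangle.\tag{6}$$
At a point of differentiability, telescoping gives
$$R_z(\xi):=\mu(\xi+z)-\mu(\xi)-\nabla\mu(\xi)z=\sum_{j\ge1}2^{j-1}\Delta_{2^{-j}z}\mu(\xi+2^{-j}z).$$
Since $s>2$, condition $(R_s)$ and (4) imply
$$\int_Q\big(\|R_z(\xi)\|^2+\langle\mu(\xi+z),\widehat u(\xi)\rangle\big)d\xi\le c|z|^s\qquad(|z|\le1).\tag{7}$$

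We may assume that $p$ is large. Let $k=\lfloor p^{1/n}\rfloor-2$, and take a cubic grid of mesh $1/k$ with a uniformly random shift. Almost surely, the cells meeting $Q$ have at most $p$ vertices. Let the $\beta_i$ be the values of $\mu$ at these vertices.

For $\xi\in Q$, let $\xi+z_j$ be the vertices of its cell and let $\lambda_j\ge0$ be the multilinear interpolation weights. Then $\sum\lambda_j=1$ and $\sum\lambda_jz_j=0$. Thus $\bar\beta=\sum\lambda_j\mu(\xi+z_j)$ satisfies
$$\bar\beta-\mu(\xi)=\sum_j\lambda_jR_{z_j}(\xi).$$
The law of $(\lambda_j,z_j)_j$ does not depend on $\xi$. By (7) and Fubini's theorem, the integral over $Q$ of the right side of (6) has expectation at most $ck^{-s}$. Fix a shift for which this bound holds.

With the weights fixed, this integral is continuous in the $\beta_i$. We may therefore replace the $\beta_i$ by nearby bounded, nonnegative and linearly independent processes. ∎

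**Remark 3.1.** These systems satisfy the Slater condition of [8], with $u\equiv(1,\dots,1)^\top$. If one uses only the nearest vertex and Lipschitz continuity, then (6) gives the benchmark $O(p^{-2/n})$.

We next show that $(R_s)$ always holds for some $s>2$. Put
$$q_z(\xi)=\langle H\Delta_z\widehat u(\xi),\Delta_z\widehat u(\xi)\rangle$$
and
$$\chi(\xi,\xi')=\langle\mu(\xi),\widehat u(\xi')\rangle+\langle\mu(\xi'),\widehat u(\xi)\rangle=-\langle\mu(\xi)-\mu(\xi'),\widehat u(\xi)-\widehat u(\xi')\rangle.$$
Expanding $q_z=\langle\Delta_z\mu,\Delta_z\widehat u\rangle$ and using (2), we find
$$q_z(\xi)=\chi(\xi-z,\xi+z)-2\chi(\xi-z,\xi)-2\chi(\xi,\xi+z).\tag{8}$$
Assumption 2.1 gives $\|\Delta_z\mu\|^2\le\kappa\nu q_z$ and $\|\Delta_z\widehat u\|^2\le q_z/\nu$. Applying (4) to both terms of $\chi$ yields
$$\chi(\xi,\xi+z)\le\sqrt\kappa\,\big(q_z(\xi)+q_z(\xi+z)\big).\tag{9}$$

Let $\bar q(z)$ and $\bar\chi(z)$ be the integrals of $q_z(\xi)$ and $\chi(\xi,\xi+z)$ over a cube $O$. Both integrands lie in $[0,c|z|^2]$, so translating $O$ by a vector of length at most $|z|$ changes either integral by at most $c|z|^3$. For $|z|\le1$, (8) and (9) therefore give
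$$\bar q(z)\le\bar\chi(2z)-4\bar\chi(z)+c|z|^3,\qquad\bar\chi(z)\le2\sqrt\kappa\,\bar q(z)+c|z|^3.$$
Consequently,
$$\Big(4+\frac1{2\sqrt\kappa}\Big)\bar\chi(z)\le\bar\chi(2z)+c|z|^3.$$
Take $s=2+1/(8\sqrt\kappa)$, so that $2^s\le4+1/(2\sqrt\kappa)$. Then
$$|z|^{-s}\bar\chi(z)\le|2z|^{-s}\bar\chi(2z)+c|z|^{3-s}.$$
Iterating until the argument has length in $(1,2]$ gives $\bar\chi(z)\le c|z|^s$, and hence $\bar q(z)\le c|z|^s$. Together with Proposition 3.1, this proves the following result.

**Theorem 3.1.** Under Assumption 2.1, condition $(R_s)$ holds with $s=2+1/(8\sqrt\kappa)$, and
$$e_p\le c\,p^{-(2+\kappa^{-1/2}/8)/n}.$$

## 4 Sufficient Condition for a Faster Rate

In this section we show that $D=0$ allows every exponent below $3$. We first introduce a norm that behaves well under changes of variables and positive parts.

Fix $0<\sigma<1/2$. For a bounded measurable function $g$ on $\mathbb R^n$, possibly matrix-valued, let $o_g(x,h)$ be its standard deviation on the ball $\mathbb B(x,h)$:
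$$o_g(x,h)^2=\frac1{2|\mathbb B(x,h)|^2}\iint_{\mathbb B(x,h)^2}|g(y)-g(y')|^2dy\,dy'.\tag{10}$$
For $0<\varepsilon\le1$, define
$$\|f\|_*=\sup_{x_0}\|f\|_{L^2(\mathbb B(x_0,1))},\qquad[g]_\varepsilon=\|g\|_\infty+\sup_{h>0}\frac{\|o_g(\cdot,h)\|_*}{(h+\varepsilon)^\sigma}.$$
The parameter $\varepsilon$ makes $[g]_\varepsilon$ finite for every bounded $g$.

**Lemma 4.1.** The following estimates hold with constants independent of $\varepsilon$.

1. $[fg]_\varepsilon\le\|f\|_\infty[g]_\varepsilon+\|g\|_\infty[f]_\varepsilon$.
2. $[g\circ\Psi]_\varepsilon\le cL^{2n+1}[g]_\varepsilon$ for every $L$-bi-Lipschitz bijection $\Psi$ of $\mathbb R^n$.
3. $\|g(\cdot+z)-g\|_*\le c(|z|+\varepsilon)^\sigma[g]_\varepsilon$ for $|z|\le1$.
4. $[\nabla(f_+)]_\varepsilon\le c[\nabla f]_\varepsilon$ for every Lipschitz $f:\mathbb R^n\to\mathbb R$.

*Proof.* The first estimate follows from (10). For the second, a change of variables gives $o_{g\circ\Psi}(x,h)\le L^no_g(\Psi(x),Lh)$. Change variables once more in $x$, and cover a ball of radius $L$ by $cL^n$ unit balls. For the third, compare $g(x)$ and $g(x+z)$ with the mean of $g$ on $\mathbb B(y,2|z|)$, average over $y\in\mathbb B(x,|z|)$, and integrate in $x$.

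For the fourth, write $o=o_{\nabla f}$. Let $l_{x,h}$ be the affine function for which $f-l_{x,h}$ and its gradient have mean zero on $\mathbb B(x,h)$. Put
$$\gamma(x,h)=\Big(|\nabla l_{x,h}|-\frac{|l_{x,h}(x)|}{4h}\Big)_+.$$
Fix a ball $\mathbb B=\mathbb B(x,h)$, and let $l=l_{x,h}$ and $a=|\nabla l|$. The Poincaré inequality gives
$$\int_{\mathbb B}|f-l|^2\le ch^2o(x,h)^2|\mathbb B|.\tag{11}$$
Call the ball *near* if $|l(x)|\le2ha$, in which case $a\le2\gamma(x,h)$. Otherwise call it *far*, in which case $|l|>ha$ on $\mathbb B$.

On a near ball, the mean of $|\nabla f|^2$ is $a^2+o^2\le4\gamma^2+o^2$. On a far ball, $l$ has constant sign, and $\nabla(f_+)=\mathbf 1_{\{l>0\}}\nabla f$ outside $\Sigma=\mathbb B\cap\{fl\le0\}$. Since $|f-l|\ge ha$ on $\Sigma$, (11) gives $a^2|\Sigma|\le co^2|\mathbb B|$, and so $\int_\Sigma|\nabla f|^2\le co^2|\mathbb B|$. In both cases,
$$o_{\nabla(f_+)}(x,h)\le c\big(o(x,h)+\gamma(x,h)\big).\tag{12}$$

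Now let $0<\vartheta\le1/4$ and $y\in\mathbb B(x,h/2)$. Averaging $f-l$ and its gradient over $\mathbb B(y,\vartheta h)$ and using (11), we obtain
$$\gamma(y,\vartheta h)\le\Big(a-\frac{|l(y)|}{4\vartheta h}\Big)_++c_\vartheta\,o(x,h).$$
On a far ball the first term vanishes. On a near ball it is at most $2\gamma(x,h)$ and is supported in a slab of width $8\vartheta h$. Square, average over $y$, and integrate over $x\in\mathbb B(x_0,2)$. For $h\le1$ this gives
$$\|\gamma(\cdot,\vartheta h)\|_*\le c_n\vartheta^{1/2}\|\gamma(\cdot,h)\|_*+c_\vartheta\|o(\cdot,h)\|_*,$$
where $c_n$ depends only on $n$. As $\sigma<1/2$, we can fix $\vartheta$ with $c_n\vartheta^{1/2}\le\vartheta^\sigma/2$. The finite number
$$\Gamma=\sup_{0<h\le1}(h+\varepsilon)^{-\sigma}\|\gamma(\cdot,h)\|_*$$
then satisfies $\Gamma\le\Gamma/2+c[\nabla f]_\varepsilon$. Here we used $\vartheta h+\varepsilon\ge\vartheta(h+\varepsilon)$, and the bound $\gamma\le\|\nabla f\|_\infty$ for radii in $[\vartheta,1]$. The claim follows from (12). ∎

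We also use the max–min theorem [14]: a continuous function on $\mathbb R^m$ with finitely many affine pieces is a maximum of minima of subfamilies of these pieces.

**Theorem 4.1.** Let Assumption 2.1 hold and let $D=0$. Then, for every $s\in(2,3)$, condition $(R_s)$ holds and $e_p\le c\,p^{-s/n}$.

*Proof.* Write $s=2+2\sigma$, and let $X,Y$ be the optimal state and adjoint processes.

*Step 1: Lipschitz feedback.* Suppose that $u$ is supported in a time interval of length $\eta$ and that $\xi=0$. Since $D=0$, the corresponding state has second moment at most $c\eta\|u\|^2$. Hence $\langle Iu,u\rangle\ge(\nu-c\sqrt\eta)\|u\|^2$ for small $\eta$. Splitting an arbitrary control into such pieces and letting $\eta\to0$ shows that $I\ge\nu$ a.e. We may assume this everywhere. By (1) and (2),
$$\widehat u_t=\pi_t(F^\top X_t+K+B^\top Y_t),\qquad\pi_t(y)=\operatorname*{argmin}_{u\in\mathbb R^m_+}\big(\langle Iu,u\rangle+2\langle y,u\rangle\big).\tag{13}$$
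The map $\pi_t$ is continuous and has at most $2^m$ linear pieces, each of norm at most $1/\nu$.

Let $\delta$ denote differences between the solutions for two initial states. Fix $t$ and $\Gamma\in\mathcal F_t$, and put $v=\mathbf 1_\Gamma\mathbf 1_{[t,T]}\delta\widehat u$. By linearity of the state and adjoint equations, $\mathbf 1_\Gamma\delta\mu=Hv+w$ on $[t,T]$. Here $w$ is the contribution of the value $\mathbf 1_\Gamma\delta X_t$ at time $t$, so $\|w\|^2\le c\,\mathbb E[\mathbf 1_\Gamma|\delta X_t|^2]$. By (3), $\nu\|v\|\le\|w\|$. The standard estimate for the adjoint equation now gives
$$\mathbb E[\mathbf 1_\Gamma|\delta Y_t|^2]\le c\,\mathbb E[\mathbf 1_\Gamma|\delta X_t|^2].$$
Since $\Gamma$ is arbitrary, path continuity and (13) imply
$$|\delta Y_t|+|\delta\widehat u_t|\le c|\delta X_t|.\tag{14}$$
Almost surely, this holds for all $t$ and all pairs of rational initial states.

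*Step 2: the optimal flow is bi-Lipschitz.* Let $\Phi(r,t)$ be the fundamental matrix of $dX=AX\,dr+CX\,dW$. Put $\tau_0=t$. Let $\tau_{k+1}$ be the first time after $\tau_k$ at which $\Phi(\cdot,\tau_k)$ or its inverse has operator norm $2$, with the value $\infty$ if this does not happen by time $T$.

The maximal estimate for linear SDEs gives $\mathbb P(\tau_{k+1}-\tau_k\le\eta\,|\,\mathcal F_{\tau_k})\le c\eta$ on $\{\tau_k\le T\}$. The conditional expectation of $e^{-\lambda(\tau_{k+1}-\tau_k)}$ is thus at most $c/\lambda$, and
$$\mathbb P(\tau_k\le T\,|\,\mathcal F_t)\le e^{\lambda T}(c/\lambda)^k\qquad\text{for every }\lambda>0.$$
Between $\tau_k$ and $\tau_{k+1}$, the process $z=\Phi(\cdot,\tau_k)^{-1}\delta X$ is absolutely continuous because $D=0$. By (14), $|z'|\le c|z|$. Taking $L_t=c\,2^{\max\{k:\tau_k\le T\}}$, we obtain
$$L_t^{-1}|\delta X_t|\le|\delta X_r|\le L_t|\delta X_t|\quad(t\le r\le T),\qquad\mathbb E_t[L_t^q]\le c_q\quad(q\ge1).\tag{15}$$

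Extend the solutions to all $\xi$ by continuity. Each map $X_t:\mathbb R^n\to\mathbb R^n$ is bi-Lipschitz, and it is onto by invariance of domain. Hence $Y_t=\theta_t\circ X_t$ and $\widehat u_t=\phi_t\circ X_t$, where the random maps $\theta_t,\phi_t$ have a common deterministic Lipschitz constant and
$$\phi_t(x)=\pi_t\big(F^\top x+K+B^\top\theta_t(x)\big).$$
Put $g_t=(F+\nabla\theta_tB)\nabla\phi_t$. The max–min theorem, the identity $\max(f_1,f_2)=f_2+(f_1-f_2)_+$, and parts 1 and 4 of Lemma 4.1 give
$$[\nabla\phi_t]_\varepsilon+[g_t]_\varepsilon\le c\big(1+[\nabla\theta_t]_\varepsilon\big).\tag{16}$$

*Step 3: a Riccati identity.* For a.e. $\xi$, the map $\widehat u$ is differentiable in $\mathcal U$, and so its affine images $X,Y,Z$ are differentiable too. Denote derivatives in $\xi$ by dots. By Fubini's theorem, for a.e. $\xi$ they agree a.e. with the pathwise derivatives. Thus $\dot Y=P\dot X$ and $\dot u=\Theta\dot X$, where
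$$P_t(\xi)=\nabla\theta_t(X_t(\xi)),\qquad\Theta_t(\xi)=\nabla\phi_t(X_t(\xi))$$
are bounded. The matrix $\dot X$ starts from the identity and solves
$$d\dot X=(A+B\Theta)\dot X\,dr+C\dot X\,dW,\tag{17}$$
so it is invertible.

Write $\Phi_r=\Phi(r,t)$. By the Itô formula, $d(\dot X^{-1}\Phi)=-\dot X^{-1}B\Theta\Phi\,dr$, and $\Phi^\top\dot Y$ has drift $-\Phi^\top(E+F\Theta)\dot X$. Their product $\Phi^\top P\Phi$ therefore has drift $-\Phi^\top(E+g_r(X_r))\Phi$. Its local martingale part is dominated by $c\sup_r|\Phi_r|^2$, so
$$P_t(\xi)=\mathbb E_t\Big[\Phi_T^\top M\Phi_T+\int_t^T\Phi_r^\top\big(E+g_r(X_r(\xi))\big)\Phi_r\,dr\Big].$$
Since $\mathbb E_t\int_t^T|\Phi_r|^4dr\le c$, for a.e. $(t,\xi,\xi')$ we have almost surely
$$|P_t(\xi)-P_t(\xi')|^2\le c\,\mathbb E_t\int_t^T|g_r(X_r(\xi))-g_r(X_r(\xi'))|^2dr.\tag{18}$$

*Step 4: the Gronwall argument.* By (10), the quantity $\int_{\mathbb B(x_0,1)}o_g(x,h)^2dx$ is the integral of $|g(y)-g(y')|^2$ against a nonnegative kernel. After substituting $y=X_t(\xi)$ and $y'=X_t(\xi')$, this kernel is $\mathcal F_t$-measurable. Integrate (18) against it, apply the conditional Fubini theorem, and undo the substitution. Taking the supremum over rational $x_0$ and $h$ gives
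$$[\nabla\theta_t]_\varepsilon^2\le c+c\,\mathbb E_t\int_t^T[g_r\circ X_r\circ X_t^{-1}]_\varepsilon^2\,dr.$$
Let $m_\varepsilon(t)=\operatorname{ess\,sup}_\omega[\nabla\theta_t]_\varepsilon^2$, which is at most $c\varepsilon^{-2\sigma}$. By (15), (16) and part 2 of Lemma 4.1,
$$m_\varepsilon(t)\le c+c\int_t^Tm_\varepsilon(r)\,dr\qquad\text{for a.e. }t.$$
Hence $m_\varepsilon\le c$ and $[\nabla\phi_t]_\varepsilon\le c$ a.e., with $c$ independent of $\varepsilon$.

Finally, (17) and $|\dot X|\le cL_0$ imply
$$\|\nabla\widehat u(\xi+z)-\nabla\widehat u(\xi)\|^2\le c\,\mathbb E\int_0^TL_0^2\,|\Theta_t(\xi+z)-\Theta_t(\xi)|^2dt.$$
Apply parts 2 and 3 of Lemma 4.1 with $\varepsilon=|z|$, and use (15). The integral of the left side over any cube is at most $c|z|^{2\sigma}$. Since
$$\Delta_z\widehat u(\xi)=\int_0^1\big(\nabla\widehat u(\xi+rz)-\nabla\widehat u(\xi+rz-z)\big)z\,dr$$
for a.e. $\xi$, condition $(R_s)$ follows. Proposition 3.1 completes the proof. ∎

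## 5 Lower Bounds

In this section we give a criterion for bounding $e_p$ from below and apply it to two examples.

Let $R=1+\sqrt n$. Choose independent $\mathcal F_1$-measurable random variables $v$ and $b$, uniformly distributed on the unit sphere of $\mathbb R^n$ and on $[-R,R]$, respectively. Put
$$r(\xi)=\langle v,\xi\rangle+b.$$
Then $|r(\xi)|\le2R$ on $Q$. We write $\mathfrak F$ for the Fourier transform.

**Proposition 5.1.** Let $s,c_0>0$. Suppose that for every sufficiently large $k$ there exist an integer $d$, a linear contraction $\Pi:\mathcal U\to L^2(\Omega,\mathbb R^d)$ and a continuous piecewise affine $f:\mathbb R\to\mathbb R^d$ such that:

1. $f$ has finitely many break points, all in $[0,1]$;
2. $\Pi\widehat u(\xi)=f(r(\xi))$ for all $\xi\in Q$;
3. $|\mathfrak F(f'')(\lambda)|^2\ge c_0k^{3-s}$ for $0.7k\le\lambda\le1.25k$.

Then $e_p\ge c\,p^{-s/n}$ for all $p\ge1$.

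*Proof.* Since $e_p$ is nonincreasing, we may assume that $p$ is large. Let $\nabla^2$ be the Laplacian. Choose $k_0$ and a nonzero real $\psi_0\in C_c^\infty((0,1)^n)$ with
$$\|\nabla^2\psi_0+k_0^2\psi_0\|_2\le\tfrac14k_0^2\|\psi_0\|_2.$$
A fixed bump function times $\cos(k_0\xi_1)$ has this property for large $k_0$.

Let $q$ be the least positive integer with $q^n\ge2(p+n+1)$, and put $k=k_0q$. The functions $\psi_0(q\xi-j)$, $j\in\{0,\dots,q-1\}^n$, have disjoint supports. Every $\psi$ in their span therefore satisfies $\|\nabla^2\psi+k^2\psi\|_2\le\frac14k^2\|\psi\|_2$. In particular $\|\nabla^2\psi\|_2\le2k^2\|\psi\|_2$. By Chebyshev's inequality, at least three quarters of the mass of $|\mathfrak F\psi(\zeta)|^2$ lies in $0.7k\le|\zeta|\le1.25k$.

Define $\mathcal T\varphi=\int_Q\varphi(\xi)\widehat u(\xi)\,d\xi$, and let $\psi_v(t)$ be the integral of $\psi$ over the hyperplane $\langle v,\xi\rangle=t$. Integration by parts gives
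$$\Pi\mathcal T\nabla^2\psi=\int\psi_v(y-b)\,f''(dy).$$
As a function of $b\in\mathbb R$, the right side is supported in $[-R,R]$ and has Fourier transform $\mathfrak F(f'')(\lambda)\,\mathfrak F\psi(-\lambda v)$. Plancherel's theorem and polar coordinates yield
$$\|\mathcal T\nabla^2\psi\|^2\ge c\int_{\mathbb R^n}|\mathfrak F(f'')(|\zeta|)|^2\,|\mathfrak F\psi(\zeta)|^2\,|\zeta|^{1-n}d\zeta\ge ck^{-s-n}\|\nabla^2\psi\|_2^2.$$

Let $\mathcal V$ be the subspace given by Lemma 2.1 for a system $\mathcal A$. The functions $\nabla^2\psi$ form a space of dimension $q^n$. This space contains at least $q^n/2$ orthonormal functions $\varphi_i$ with $\mathcal T\varphi_i\perp\mathcal V$. By Bessel's inequality,
$$\int_Q\|u_{\mathcal A}-\widehat u\|^2d\xi\ge\int_Q\operatorname{dist}(\widehat u,\mathcal V)^2d\xi\ge\sum_i\|\mathcal T\varphi_i\|^2\ge cq^nk^{-s-n}\ge c\,p^{-s/n}.\qquad∎$$

The first example shows that the number $3$ in Theorem 4.1 cannot be increased.

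**Example 5.1.** Let $m=1$ and $T=2$, and consider
$$dX=\mathbf 1_{[1,2]}\,vu\,dt,\qquad J=\mathbb E\Big[\int_0^2u^2dt+(\langle v,X_2\rangle+b)^2\Big].$$
Here and below, additive constants in the cost are ignored. We have $D=0$, $\kappa=2$ and $\widehat u(\xi)=\frac12(-r(\xi))_+\mathbf 1_{[1,2]}$. Take $\Pi u=\int_1^2u\,dt$ and $f(r)=\frac12(-r)_+$. Then $|\mathfrak F(f'')|=1/2$, and Proposition 5.1 gives $e_p\ge c\,p^{-3/n}$.

The second example has control in the diffusion. Its optimal state responds to a small change in $r(\xi)$ mainly on an event that encodes the leading binary digits of $r(\xi)$. The responses on different dyadic intervals are therefore nearly orthogonal.

**Example 5.2.** Fix an integer $\ell\ge2$, and put $\epsilon=2^{-\ell-2}$ and $M_0=3\epsilon^{-2}$. Let $m=1$ and $T=3$. Consider
$$dX=\mathbf 1_{[1,2)}\,vu\,dW+\mathbf 1_{[2,3]}\,vu\,dt,\qquad x_t=\langle v,X_t\rangle+b,$$
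with the cost
$$J=\mathbb E\Big[\int_0^3(u^2+2Ku)\,dt+M_0x_3^2+2N_0x_3\Big].$$
The bounded random coefficients $K$ and $N_0$ will be chosen in Step 3. Since
$$\langle Hu,u\rangle=\|u\|^2+M_0\,\mathbb E\Big(\int_1^2u\,dW+\int_2^3u\,dt\Big)^2,$$
Assumption 2.1 holds with $\nu=1$ and $\kappa=7\epsilon^{-2}$.

*Step 1: a zigzag martingale.* Put
$$\tau=1-\epsilon,\qquad a=\frac2{2-\tau^2},\qquad\varrho_\pm=a(1\pm\tau).$$
Then
$$\tfrac{16}9\le a<2,\qquad2-a=a(1-\tau^2),\qquad4(1-\tfrac52\epsilon)\le\varrho_+<4.$$
Given two signs $\zeta,\zeta'\in\{\pm1\}$, an *elementary move* from a point $(w,w)\in\mathbb R^2$ consists of two steps:

1. add $\zeta\,(0,(a-1)|w|)$;
2. add $\zeta'(0,a\tau|w|)$ if $\zeta w\ge0$, and add $\zeta'(\tau|w|,0)$ if $\zeta w<0$.

Each step is a sign times a nonnegative vector on a coordinate axis. With $\eta=\zeta\zeta'$, direct substitution shows that the move ends at
$$\widetilde w\,(1,\varrho_\eta),\qquad\widetilde w=\begin{cases}w,&\zeta w\ge0,\\(1-\eta\tau)w,&\zeta w<0.\end{cases}\tag{19}$$
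In particular, the line on which it ends does not depend on $w$.

We iterate this move with independent fair signs and a real parameter $r$. After $j$ rounds the position will be $\mathsf c_j+w_j(r)\mathsf d_j$. Here $\mathsf c_j\in\mathbb R^2$, $\mathsf d_j\in(0,\infty)^2$, and $w_j$ is an increasing function that vanishes at the midpoint $m_j$ of a dyadic interval $\mathsf I_j$. All these objects depend only on the signs. Start with
$$\mathsf I_0=[0,1],\qquad w_0(r)=r-\tfrac12,\qquad\mathsf c_0=(\tfrac12,0),\qquad\mathsf d_0=(1,2/\varrho_-),$$
so that the first coordinate starts at $r$.

In round $j+1$, take $\mathsf c_j$ as the origin and rescale the axes so that $\mathsf d_j=(1,1)$. If $j$ is odd, also interchange the axes. In these coordinates, perform an elementary move with two new signs $\zeta,\zeta'$.

By (19), the new position is $\mathsf c_j+\widetilde w_j(r)\mathsf d_{j+1}$. The vector $\mathsf d_{j+1}$ is obtained from $\mathsf d_j$ by multiplying the second entry by $\varrho_\eta$ if $j$ is even, and the first entry if $j$ is odd. Let $\mathsf I_{j+1}$ be the right half of $\mathsf I_j$ if $\zeta=1$, and the left half otherwise. Set
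$$w_{j+1}=\widetilde w_j-\widetilde w_j(m_{j+1}),\qquad\mathsf c_{j+1}=\mathsf c_j+\widetilde w_j(m_{j+1})\,\mathsf d_{j+1}.$$
Stop after this round if $\eta=-1$, or if the signs $\zeta$ of the last $\ell+1$ rounds are all equal.

The process stops almost surely. Its final position $(x^*,y^*)$ satisfies
$$y^*=\varsigma x^*+\iota,\tag{20}$$
where $\varsigma$ and $\iota$ depend only on the signs. The possible slopes $\varsigma$ are $2$, $2/\varrho_-$, $2\varrho_+/\varrho_-$ and $2\varrho_+/\varrho_-^2$. Since $\varrho_-=a\epsilon$, they all lie in $[2,M_0]$.

If the process has not stopped after $j$ rounds, then (19) gives
$$w_j'(r)=\epsilon^{\,i(r)},\tag{21}$$
where $i(r)$ is the number of points among $m_0,\dots,m_{j-1}$ that separate $r$ from the interior of $\mathsf I_j$.

*Step 2: boundedness.* Before stopping, $z_j=2^jw_j(2R)$ satisfies
$$z_{j+1}\le2z_j\quad\text{if }\zeta=1,\qquad z_{j+1}=2\epsilon z_j+\tfrac12\quad\text{if }\zeta=-1.$$
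Since $2^{\ell+1}\epsilon=1/2$, induction gives $z_j\le2^{i+1}R$, where $i\le\ell$ is the length of the current run of signs $\zeta=1$. The same argument applies at $-2R$. Thus $|w_j(r)|\le c2^{-j}$ for $|r|\le2R$.

Also $|\mathsf d_j|\le c\varrho_+^{j/2}$, so the steps of round $j+1$ have length at most $c(\sqrt{\varrho_+}/2)^j$. These bounds are summable. The process is therefore bounded uniformly in the signs and in $|r|\le2R$. By (20), $\iota$ is bounded too.

*Step 3: realization as an optimal state.* Take the signs to be those of the increments of $W$ over the intervals $[2-2^{1-i},2-2^{-i})$, $i\ge1$. On the $i$th interval, the conditional expectation of the $i$th sign is an increasing function of the current increment. Hence this sign equals $\int\varphi_i\,dW$ for an adapted $\varphi_i\ge0$ supported on that interval.

Fix $\xi\in Q$ and run the process with $r=r(\xi)$. Its $i$th step is the $i$th sign times a vector $(\mathsf a_i,\mathsf b_i)$ known at the start of the interval. This vector satisfies $\mathsf a_i,\mathsf b_i\ge0$ and $\mathsf a_i\mathsf b_i=0$, and it is zero after stopping. On $[0,2)$ put
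$$u=\sum_i\mathsf a_i\varphi_i,\qquad\mu^\circ=\sum_i\mathsf b_i\varphi_i.$$
These processes are nonnegative and square integrable, $u\mu^\circ=0$, and $x_2=x^*$.

Let $\mathsf Y=y^*-x^*$, and fix a constant $K_0$ that bounds $|\mathsf Y|$ for all $|r|\le2R$. Define
$$\vartheta=\frac1{\varsigma-1}-\frac1{M_0}\in(0,1),\qquad N_0=M_0\Big(\frac\iota{\varsigma-1}-\vartheta K_0\Big),$$
$$K=-K_0\mathbf 1_{[2,2+\vartheta)}+K_0\mathbf 1_{[2+\vartheta,3]}.$$
The coefficients $K$ and $N_0$ are bounded, are known at time $2$, and do not depend on $\xi$. On $[2,3]$ put $u=(K_0-\mathsf Y)\mathbf 1_{[2,2+\vartheta)}\ge0$. By (20),
$$M_0x_3+N_0=M_0\Big(\frac{\mathsf Y-\iota}{\varsigma-1}+\vartheta(K_0-\mathsf Y)\Big)+N_0=\mathsf Y.$$
The adjoint process is therefore $Y_t=v\,\mathbb E_t\mathsf Y$ for $t\ge1$, and $Z=v(\mu^\circ-u)$ on $[1,2)$. By (1),
$$Hu+H_0(\xi)=\begin{cases}\mu^\circ&\text{on }[0,2),\\0&\text{on }[2,2+\vartheta),\\K_0+\mathsf Y&\text{on }[2+\vartheta,3].\end{cases}$$
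Condition (2) holds, so $u=\widehat u(\xi)$.

*Step 4: the lower bound.* Let $n_j$ be the number of sign sequences of length $j$ with no run longer than $\ell$. Then $n_j=2^j$ for $1\le j\le\ell$, and $n_j=n_{j-1}+\dots+n_{j-\ell}$ for $j>\ell$. The number $\rho=2(1-2^{-\ell})$ satisfies $\sum_{i=1}^\ell\rho^{-i}\ge1$. By induction,
$$n_j\ge\rho^j=2^j(1-4\epsilon)^j.$$

Given a large $k$, choose the even integer $j>\ell$ with $1\le2^{-j}k<4$. There are $n_j$ histories along which the process has not stopped after $j$ rounds. They define disjoint events $\Gamma$ of probability $4^{-j}$, independent of $(v,b)$. By the conditional Bessel inequality and the Itô isometry,
$$\Pi u=\Big(2^j\,\mathbb E\Big[\mathbf 1_\Gamma\int_1^2u\,dW\,\Big|\,v,b\Big]\Big)_\Gamma$$
is a contraction. By the martingale property, $\Pi\widehat u(\xi)=f(r(\xi))$, where the component $f_\Gamma$ equals $2^{-j}\varrho_+^{j/2}w_j$ plus an affine function.

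Since $j>\ell$, both values of $\zeta$ have occurred on $\Gamma$, so both endpoints of $\mathsf I_j$ are earlier midpoints. By (21), $w_j''$ has masses $1-\epsilon$ and $-(1-\epsilon)$ at these endpoints, and the rest of $w_j''$ has total variation at most $2\epsilon$. For $0.7k\le\lambda\le1.25k$ we have $0.35\le2^{-j-1}\lambda\le2.5$. As $\epsilon\le1/16$,
$$|\mathfrak F(w_j'')(\lambda)|\ge2(1-\epsilon)\sin(2^{-j-1}\lambda)-2\epsilon\ge\tfrac12.$$
Summing over $\Gamma$ and using $1-t\ge2^{-2t}$ on $[0,1/2]$, we obtain
$$|\mathfrak F(f'')(\lambda)|^2\ge\tfrac14n_j(\varrho_+/4)^j\ge\tfrac14\,2^j\big(1-\tfrac{13}2\epsilon\big)^j\ge c\,k^{1-13\epsilon}.$$
Proposition 5.1 now gives
$$e_p\ge c\,p^{-(2+13\epsilon)/n}.\tag{22}$$

The two examples yield the following theorem.

**Theorem 5.1.** Let $n\ge1$ and $\kappa\ge2$. Among the problems with a scalar control that satisfy Assumption 2.1 with this $\kappa$:

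(I) there is one with $D=0$ for which $e_p\ge c\,p^{-3/n}$ for all $p\ge1$;

(II) there is one for which $e_p\ge c\,p^{-(2+70\kappa^{-1/2})/n}$ for all $p\ge1$.

*Proof.* Example 5.1 proves (I). It also proves (II) for $\kappa<1792$, since then $70\kappa^{-1/2}>1$. For $\kappa\ge1792$, use Example 5.2 with the largest $\ell\ge2$ such that $7\epsilon^{-2}\le\kappa$. Then $13\epsilon<26\sqrt{7/\kappa}<70/\sqrt\kappa$, and (22) applies. ∎

**Remark 5.1.** Both examples satisfy the boundedness condition on the feedback gain in [8, Assumption 3.1]. The gain vanishes on $[0,1)$. For $t\ge1$, the solution of the unconstrained Riccati equation is a bounded deterministic multiple of $vv^\top$ and has no martingale part. The slow rate thus occurs within the class treated there.

**Remark 5.2.** If every nonnegative control satisfies $\mathcal A$, then (5) holds, so the lower bounds also apply to the mean value gap $\int_Q(V-V_{\mathcal A})\,d\xi$. Moreover, Proposition 3.1 shows that $(R_s)$ fails for $s>3$ in Example 5.1 and for $s>2+13\epsilon$ in Example 5.2. The regularity estimates are therefore sharp in the same sense as the rates.

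## 6 Conclusions

We have bounded, from above and below, the number of affine constraints needed to replace a sign constraint in a uniformly convex SLQ problem with bounded random coefficients. For $\kappa\ge2$, let $s^*(\kappa)$ be the supremum of all $s$ such that $e_p=O(p^{-s/n})$ for every such problem with condition number at most $\kappa$. In every state dimension,
$$2+\frac1{8\sqrt\kappa}\le s^*(\kappa)\le2+\frac{70}{\sqrt\kappa}.$$
Among problems with $D=0$, the same supremum equals $3$. The benchmark exponent $2$ can therefore be improved for each problem, but no uniform improvement is possible once the control enters the diffusion.

Some questions remain open. We have not shown that the endpoint $s=3$ is attained for every problem with $D=0$, and the constants $1/8$ and $70$ are not optimized. The upper bounds concern the mean error over initial states and use exact multipliers at the grid points. Uniform error bounds, the effect of inexact multipliers, and general polyhedral constraints are left for future work.

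## References

[1] R. J. Aumann, S. Hart, Bi-convexity and bi-martingales, *Israel J. Math.* 54 (1986), 159–180.

[2] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* 26 (2001), 193–205.

[3] G. Bourdaud, Y. Meyer, Fonctions qui opèrent sur les espaces de Sobolev, *J. Funct. Anal.* 97 (1991), 351–360.

[4] D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, *Ann. Probab.* 12 (1984), 647–702.

[5] F. de Feo, A. Święch, L. Wessels, Stochastic optimal control in Hilbert spaces: $C^{1,1}$ regularity of the value function and optimal synthesis via viscosity solutions, arXiv:2310.03181.

[6] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* 10 (1974), 227–236.

[7] D. Faraco, Milton's conjecture on the regularity of solutions to isotropic equations, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 20 (2003), 889–909.

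[8] Z. Gou, N.-J. Huang, X.-J. Long, J.-H. Kang, Stochastic linear-quadratic control problems with affine constraints, arXiv:2212.05248.

[9] B. Haasdonk, J. Salomon, B. Wohlmuth, A reduced basis method for parametrized variational inequalities, *SIAM J. Numer. Anal.* 50 (2012), 2656–2676.

[10] Y. Hu, X. Y. Zhou, Constrained stochastic LQ control with random coefficients, and application to portfolio selection, *SIAM J. Control Optim.* 44 (2005), 444–466.

[11] J. Ma, Z. Wu, D. Zhang, J. Zhang, On well-posedness of forward-backward SDEs: a unified approach, *Ann. Appl. Probab.* 25 (2015), 2168–2214.

[12] R. Musina, A. I. Nazarov, A note on truncations in fractional Sobolev spaces, *Bull. Math. Sci.* 9 (2019).

[13] P. Oswald, On the boundedness of the mapping $f\to|f|$ in Besov spaces, *Comment. Math. Univ. Carolin.* 33 (1992), 57–66.

[14] S. Ovchinnikov, Max-min representation of piecewise linear functions, *Beiträge Algebra Geom.* 43 (2002), 297–302.

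[15] C. Schwab, A. Stein, J. Zech, Deep operator network approximation rates for Lipschitz operators, arXiv:2307.09835.

[16] J. W. Siegel, J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, *Found. Comput. Math.* 24 (2024), 481–537.

[17] K.-O. Widman, Hölder continuity of solutions of elliptic systems, *Manuscripta Math.* 5 (1971), 299–308.

[18] W. Wu, J. Gao, J. Lu, X. Li, On continuous-time constrained stochastic linear-quadratic control, *Automatica* 114 (2020), 108809.
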